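# Points of differentiability of quasiconvex functions on function spaces over compact lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabier characterized, by a condition on their lower level sets, the quasiconvex functions that are continuous at the points of a residual set. We show that on the space of càdlàg functions with the supremum norm, the same condition is necessary and sufficient for Hadamard differentiability at the points of a dense set. This is true more generally on $C(K)$ when $K$ is a closed subset of a countable product of first countable compact lines. The result appears to be new even for continuous convex functions. It shows that the continuous functions on the double arrow, the standard example of a space where generic differentiability fails, form a Gâteaux differentiability space. The points of differentiability may form a set of first category, and we construct them by perturbing with discontinuous functions which are then gradually replaced by continuous ones.

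## 1. Introduction

Let $X$ be a real Banach space. With $f:X\to\mathbb R$ and $\alpha\in\mathbb R$ we associate the sets
$$F_\alpha:=\{x\in X:f(x)<\alpha\},\qquad F'_\alpha:=\{x\in X:f(x)\le\alpha\},$$
and $f$ is called quasiconvex when all of them are convex.

Crouzeix [4] (see also [2]) proved that quasiconvex functions on $\mathbb R^N$ are differentiable, hence continuous, almost everywhere. The continuity half of this theorem was carried to infinite dimension by Rabier. Set
$$m:=\sup\{\alpha:F_\alpha\text{ is of first category}\}\in[-\infty,\infty).$$
By [13, Corollary 5.3], the following properties of a quasiconvex function are equivalent.

- (R1) The points of discontinuity of $f$ form a set of first category.
- (R2) $F_\alpha$ is nowhere dense for every $\alpha$ such that $F'_\alpha$ has empty interior.
- (R3) $F_\alpha$ has nonempty interior for $\alpha>m$ and is nowhere dense for $\alpha<m$.

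This paper is about the other half: do these conditions also produce points of differentiability? The answer depends on $X$, since the seminorm $\limsup|x_n|$ on $\ell^\infty$ is nowhere Gâteaux differentiable. At the very least, $X$ must be a *Gâteaux differentiability space* in the sense of Larman and Phelps [7]. This means that every continuous convex function on an open convex subset of $X$ is Gâteaux differentiable at the points of a dense subset of its domain. When "dense" can be replaced by "residual", $X$ is called *weak Asplund*.

Separable spaces were studied by Rabier [14], with the help of a theorem of Borwein and Wang [1], and by Tišer and Zajíček [17]. Beyond separability, there are the theorems of Preiss [12] on Lipschitz functions, and the results on cone monotone and quasiconvex functions on Asplund spaces in [8] and [18]. All the spaces covered by these results are weak Asplund.

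The classical space just outside this theory is $C(\mathbb A)$, where
$$\mathbb A:=((0,1]\times\{0\})\cup([0,1)\times\{1\}),$$
ordered lexicographically, is the *double arrow*. It is the space of càdlàg functions on $[0,1]$ that are continuous at $1$, with the supremum norm. Čoban and Kenderov [3] observed that its norm is Gâteaux differentiable on a set which is dense but of first category, so that it is not weak Asplund; see also [5]. To our knowledge, it has not been decided whether other convex functions on $C(\mathbb A)$ must have any point of differentiability; compare the recent survey [6].

The question of Larman and Phelps whether a Gâteaux differentiability space can fail to be weak Asplund was settled by Moors and Somasundaram [10] with a different, specially constructed space. In their example, convex functions are still differentiable on sets of second category (see [9]), so that their method cannot apply to $C(\mathbb A)$.

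A *compact line* is a linearly ordered set which is compact in its order topology. We call a compact space *admissible* if it embeds in a countable product of first countable compact lines. Examples include the compact metric spaces, all separable compact lines, the lexicographic square and the powers $\mathbb A^d$. Thus the spaces of càdlàg functions of one or several variables, and the space of regulated functions on an interval, are of the form $C(K)$ with $K$ admissible. Our main result (Corollary 6.3) is the following.

> *If $K$ is admissible, a quasiconvex function $f:C(K)\to\mathbb R$ is Hadamard differentiable at the points of a dense subset if and only if it satisfies (R2). In particular, $C(K)$ is a Gâteaux differentiability space.*

The "almost everywhere" in Crouzeix's theorem also survives, along a dense set of rays (Theorem 6.1). On the other hand, on $C(\mathbb A)$ the points of differentiability need not be plentiful in the sense of either category or measure (Proposition 7.1).

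The difficulty is easily seen when $K=\mathbb A$. Functions with jumps in a given countable set form a separable subspace, on which a convex function has many points of differentiability. But the derivative is a measure, and an atom outside that countable set may destroy differentiability in the direction of a new jump. If the countable set is enlarged and the point is perturbed accordingly, the atom may move.

Atoms can be held in place by *discontinuous* perturbations, such as multiples of the characteristic function of a point. We therefore work with slices defined by functions of the first Baire class (Section 2). After some preliminaries on compact lines (Section 3), we show that such slices can be made almost countably determined (Section 4).

In Section 5 we return to $C(K)$ by replacing, at every stage of an induction, half of the discontinuous part by a continuous function. The estimate which makes this possible is adapted from the proof of Simons' inequality [16]. Since a quasiconvex function has a continuum of level sets, the construction is carried out for almost all members of a chain of sets at once (Theorem 5.1). The differentiability results follow in Section 6, and their limits are discussed in Section 7.

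## 2. Slices defined by functions of the first Baire class

In this section $K$ is any compact Hausdorff space. The space $M(K)=C(K)^*$ of Radon measures carries the weak\* topology, and we write $\nu(u):=\int u\,d\nu$.

Let $\mathcal B$ be the space of pointwise limits of bounded sequences in $C(K)$, with the supremum norm. By truncation, every $u\in\mathcal B$ is the pointwise limit of continuous functions $u_j$ with $\|u_j\|\le\|u\|$. Then $\nu(u_j)\to\nu(u)$ for every $\nu\in M(K)$.

If $R$ is a nonempty subset of the unit ball of $M(K)$, $T\in\mathcal B$ and $\delta>0$, we set
$$\sigma_R(T):=\sup_{\nu\in R}\nu(T),\qquad S(R,T,\delta):=\{\nu\in R:\nu(T)>\sigma_R(T)-\delta\}.$$
The function $\sigma_R$ is convex and $1$-Lipschitz on $\mathcal B$, and
$$\|T'-T\|\le\delta/4\ \Longrightarrow\ S(R,T',\delta/2)\subset S(R,T,\delta).\tag{2.1}$$
Since $\nu\mapsto\nu(T)$ is the pointwise limit of a sequence of continuous functions, $S(R,T,\delta)$ is an $F_\sigma$ subset of $R$. Hence it is $\sigma$-compact when $R$ is.

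The first lemma is a standard perturbation argument.

**Lemma 2.1.** *Let $\mathcal U$ be a nonempty subset of the unit ball of $\mathcal B$, and let $T\in\mathcal B$ and $r,\eta>0$. There are $u\in\mathcal U$ and $\delta>0$ such that*
$$\sup_{v\in\mathcal U}\nu(v)\le\nu(u)+\eta\qquad\text{for every }\nu\in S(R,T+ru,\delta).$$

*Proof.* Set $W:=\sup_{v\in\mathcal U}\sigma_R(T+rv)$ and $\delta:=r\eta/2$, and choose $u\in\mathcal U$ with $\sigma_R(T+ru)>W-\delta$. If $\nu\in S(R,T+ru,\delta)$ and $v\in\mathcal U$, then $\nu(T+ru)>W-r\eta\ge\nu(T+rv)-r\eta$. ∎

By a *chain* in a dual Banach space we mean a family $(P_t)_{0\le t\le1}$ of nonempty weak\* compact subsets of the unit ball such that $P_t\subset P_{t'}$ when $t\le t'$. Until the end of Section 5, a chain in $M(K)$ is fixed, and we write
$$\sigma_t:=\sigma_{P_t},\qquad S_t(T,\delta):=S(P_t,T,\delta).$$
The function $t\mapsto\sigma_t(T)$ is nondecreasing, with values in $[-\|T\|,\|T\|]$. Therefore, for every $N\in\mathbb N$ and $\eta>0$,
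$$\sigma_{i/N}(T)-\sigma_{(i-1)/N}(T)<\eta\quad\text{for all but at most }2\|T\|/\eta\text{ indices }1\le i\le N.\tag{2.2}$$

**Lemma 2.2.** *Let $y\in C(K)$, $T\in\mathcal B$ and $r,\varepsilon>0$. There are $T'\in\mathcal B$ with $\|T'-T\|\le r$ and $\delta>0$ such that, for $t$ outside a set of Lebesgue measure at most $\varepsilon$,*
$$|\nu(y)-\nu'(y)|\le\varepsilon\qquad\text{for all }\nu,\nu'\in S_t(T',\delta).$$

*Proof.* The convex function $s\mapsto\int_0^1\sigma_t(T+sy)\,dt$ is differentiable at some $s$ with $\|sy\|\le r$. Set $T':=T+sy$. If $\theta>0$ is small enough, the nonnegative function
$$D(t):=\sigma_t(T'+\theta y)+\sigma_t(T'-\theta y)-2\sigma_t(T')$$
has integral at most $\varepsilon^2\theta/2$. Thus $D(t)\le\varepsilon\theta/2$ outside a set of measure at most $\varepsilon$. Set $\delta:=\varepsilon\theta/4$. For such $t$ and for $\nu,\nu'\in S_t(T',\delta)$, we get $\theta(\nu(y)-\nu'(y))\le D(t)+2\delta\le\varepsilon\theta$. ∎

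The next lemma is the means of returning from $\mathcal B$ to $C(K)$.

**Lemma 2.3.** *Let $(z_j)$ be a bounded sequence in $C(K)$ converging pointwise to $T$, and let $\eta>0$. There is a finite convex combination $z$ of the $z_j$ such that, for $t$ outside a set of measure at most $\eta$,*
$$\sigma_t(z)\le\sigma_t(T)+\eta\qquad\text{and}\qquad\sigma_t\Big(\frac{T+z}2\Big)\ge\sigma_t(T)-\eta.$$

*Proof.* By (2.2), there is $N$ such that the intervals $[(i-1)/N,i/N]$ on which $\sigma_t(T)$ increases by $\eta/3$ or more have total length at most $\eta$. Their union is the exceptional set.

For $0\le i\le N$, choose $\mu_i\in S_{i/N}(T,\eta/3)$. After discarding finitely many $z_j$, we may assume that $|\mu_i(z_j-T)|<\eta/3$ for all $i$ and $j$.

On the disjoint union of the compact spaces $P_{i/N}$, consider the continuous functions
$$(i,\nu)\mapsto\big(\nu(z_j)-\sigma_{i/N}(T)\big)^+.$$
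They are uniformly bounded and tend to $0$ pointwise, hence weakly. By Mazur's lemma, some convex combination of them is uniformly less than $\eta/3$. The corresponding combination $z$ of the $z_j$ satisfies $\sigma_{i/N}(z)\le\sigma_{i/N}(T)+\eta/3$ for every $i$.

If $t\in[(i-1)/N,i/N]$ is not exceptional, then $\sigma_t(z)\le\sigma_{i/N}(z)\le\sigma_t(T)+2\eta/3$. Also, $\mu_{i-1}\in P_t$ and
$$\mu_{i-1}\Big(\frac{T+z}2\Big)\ge\sigma_{(i-1)/N}(T)-\frac\eta2\ge\sigma_t(T)-\eta.\qquad∎$$

## 3. Measures and compact lines

Let $L$ be a first countable compact line. We denote by $\operatorname{Mon}(L)$ the set of continuous nondecreasing functions $b:L\to[0,1]$. These functions separate the points of $L$ (see [11]). The nonempty fibers of $b$ are closed intervals, and a fiber with more than one point will be called a *plateau*.

We say that $b'$ *refines* $b$ if every fiber of $b'$ lies in a fiber of $b$. Any sequence $(b_i)_{i\ge1}$ in $\operatorname{Mon}(L)$ has a common refinement, namely $\sum_i2^{-i}b_i$.

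Let $q:K\to L$ be continuous. For $\nu\in M(K)$, let $\hat\nu$ be the image of the variation $|\nu|$ under $q$, and set
$$\Delta_b(\nu):=\sup\{\hat\nu(J):J\text{ is a finite union of plateaus of }b\}.$$
The map $q$ will always be clear from the context. Note that $\Delta_b(\nu-\nu')\le\Delta_b(\nu)+\Delta_b(\nu')$, and that $\Delta_{b'}\le\Delta_b$ when $b'$ refines $b$.

**Lemma 3.1.** *(i) Given an open cover of $L$, there is $b\in\operatorname{Mon}(L)$ each of whose fibers lies in a member of the cover.*

*(ii) Given a finite set $Z\subset L$, there is $b\in\operatorname{Mon}(L)$ none of whose plateaus meets $Z$.*

*(iii) Given $\nu\in M(K)$, there is $b\in\operatorname{Mon}(L)$ with $\Delta_b(\nu)=0$.*

*Each of these properties is inherited by the refinements of $b$.*

*Proof.* (i) We may assume that the members $U$ of the cover are open intervals. The compact sets $\{(s,s'):b(s)=b(s')\}$ are directed downward and their intersection is the diagonal. Hence one of them lies in $\bigcup_U U\times U$. For the corresponding $b$, both endpoints of any fiber belong to a single $U$, which then contains the fiber.

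(ii) For $s\in Z$, let $(U_j)$ be a countable base of open neighborhoods of $s$. Apply (i) to the covers $\{U_j,L\setminus\{s\}\}$, and take a common refinement over $j$ and $s$.

(iii) Let $\varepsilon>0$. By regularity, every $s\in L$ has an open neighborhood $U_s$ with $\hat\nu(U_s\setminus\{s\})<\varepsilon$. Choose a finite set $Z$ such that $(U_s)_{s\in Z}$ covers $L$, and let $b$ satisfy both (i) for this cover and (ii). Every plateau of $b$ lies in some $U_s\setminus\{s\}$, and so has measure less than $\varepsilon$. It remains to take a common refinement over $\varepsilon=1/j$.

The last assertion is clear. ∎

Now let $K$ be admissible. We fix first countable compact lines $L_n$ and continuous maps $q_n:K\to L_n$, $n\in\mathbb N$, which together separate the points of $K$. For $b\in\operatorname{Mon}(L_n)$, the quantity $\Delta_b$ refers to $q_n$. The interest of $\Delta_b$ is that measures carrying no mass on plateaus are determined by countably many continuous functions.

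**Lemma 3.2.** *Let $b_n\in\operatorname{Mon}(L_n)$, $n\in\mathbb N$, and let $\nu\in M(K)$ satisfy $\Delta_{b_n}(\nu)=0$ for every $n$. If $\nu$ vanishes on the algebra generated by $1$ and the functions $b_n\circ q_n$, then $\nu=0$.*

*Proof.* Let $\pi:=(b_n\circ q_n)_n:K\to[0,1]^{\mathbb N}$. By the Stone–Weierstrass theorem, the image of $\nu$ under $\pi$ is $0$. Thus $\nu(g\circ\pi)=0$ for every bounded Borel function $g$.

Let $v\in\operatorname{Mon}(L_n)$. The oscillations of $v$ on the fibers of $b_n$ add up to at most $1$, so $v$ is constant on all but countably many of them. Outside these countably many plateaus, $v=\bar v\circ b_n$, where
$$\bar v(r):=\sup\big(\{0\}\cup\{v(s):b_n(s)\le r\}\big)$$
is monotone, hence Borel. Since $\Delta_{b_n}(\nu)=0$, the function $v\circ q_n$ coincides $|\nu|$-a.e. with a bounded Borel function of $\pi$.

It follows that $\nu$ vanishes on all finite products of such functions. By the Stone–Weierstrass theorem, these products span a dense subspace of $C(K)$. ∎

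## 4. Slices with little mass on plateaus

We now show that a single $b$ can be made to work, up to $\varepsilon$, for all the measures in a slice. Throughout this section, $q:K\to L$ is a continuous map into a first countable compact line.

**Lemma 4.1.** *Let $R$ be a nonempty $\sigma$-compact subset of the unit ball of $M(K)$, and let $T\in\mathcal B$ and $r,\varepsilon>0$. There are $T'\in\mathcal B$ with $\|T'-T\|\le r$, $\delta>0$ and $b\in\operatorname{Mon}(L)$ such that $\Delta_b\le\varepsilon$ on $S(R,T',\delta)$.*

*Proof.* Set $\eta:=\varepsilon/3$.

*Step 1: Choice of the slice.* Let $\mathcal U$ consist of the functions $g\,\chi_{q^{-1}(Z)}$, where $g\in C(K)$, $\|g\|\le1$, and $Z\subset L$ is finite. By first countability, $Z$ is the zero set of a continuous function, and so $\mathcal U\subset\mathcal B$. Moreover,
$$\sup_{v\in\mathcal U}\nu(v)=\sum_{s\in L}\hat\nu(\{s\}),\qquad \nu(g\,\chi_{q^{-1}(Z)})\le\hat\nu(Z).$$
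Thus Lemma 2.1 yields $T_1$ with $\|T_1-T\|\le r/2$, $\delta_1>0$ and a finite set $Z$ such that
$$\sum_{s\notin Z}\hat\nu(\{s\})\le\eta\tag{4.1}$$
on $S(R,T_1,\delta_1)$.

Apply Lemma 2.1 again, to $T_1$, with the unit ball of $C(K)$ in place of $\mathcal U$ and $\min\{r/2,\delta_1/4\}$ in place of $r$. This gives $T'$, $\delta\in(0,\delta_1/2]$ and $h\in C(K)$ with $\|h\|\le1$ such that
$$\|\nu\|\le\nu(h)+\eta\tag{4.2}$$
on $\Sigma:=S(R,T',\delta)$. We have $\|T'-T\|\le r$ and, by (2.1), inequality (4.1) also holds on $\Sigma$.

*Step 2: Choice of $b$.* Write $\Sigma$ as an increasing union of compact sets $\Sigma_l$, and let $(U_l)$ be a decreasing base of open neighborhoods of $Z$. Let $\mathcal D_l$ be the set of those $b\in\operatorname{Mon}(L)$ for which there are $\nu_b\in\Sigma_l$ and plateaus $J_b^1,\dots,J_b^l$ of $b$, not necessarily distinct, such that
$$J_b^i\cap U_l=\emptyset\quad(1\le i\le l),\qquad\hat\nu_b(J_b^1\cup\dots\cup J_b^l)>3\eta.$$

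Suppose that no $b$ has the required property, and let $b_0$ be given by Lemma 3.1(ii) for $Z$. Then every refinement of $b_0$ belongs to some $\mathcal D_l$. It follows that some $\mathcal D_l$ contains a refinement of every element of $\operatorname{Mon}(L)$. Otherwise, for each $l\ge1$ there would be $b_l$ with no refinement in $\mathcal D_l$, and a common refinement of $b_0,b_1,\dots$ would belong to no $\mathcal D_l$.

Fix such an $l$ and direct $\mathcal D_l$ by refinement. Choose $s_b^i\in J_b^i$. Along a subnet, $\nu_b\to\nu\in\Sigma_l$ and $s_b^i\to s^i\in L\setminus U_l$ for each $i$.

Let $\psi:L\to[0,1]$ be continuous and equal to $1$ on an open set $V$ containing $Y:=\{s^1,\dots,s^l\}$. Let $V'\subset V$ be a closed neighborhood of $Y$. Eventually each $J_b^i$ meets $V'$. By Lemma 3.1(i) for the cover $\{V,L\setminus V'\}$, eventually each $J_b^i$ lies in $V$.

By (4.2), the positive measure $|\nu_b|-h\nu_b$ has mass at most $\eta$. Hence, eventually,
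$$\nu_b\big(h\cdot(\psi\circ q)\big)\ge\hat\nu_b(\psi)-\eta>2\eta.$$
In the limit, $\hat\nu(\psi)\ge\nu(h\cdot(\psi\circ q))\ge2\eta$. Since $\psi$ is arbitrary, regularity gives $\hat\nu(Y)\ge2\eta$. As $Y$ is finite and disjoint from $Z$, this contradicts (4.1). ∎

To pass from one set to the chain $(P_t)$, we apply Lemma 4.1 to averages. Mass on plateaus might cancel in an average, but a random choice shows that it cannot always do so.

**Lemma 4.2.** *Let $T\in\mathcal B$ and $r,\varepsilon>0$. There are $T'\in\mathcal B$ with $\|T'-T\|\le r$, $\delta>0$ and $b\in\operatorname{Mon}(L)$ such that, for $t$ outside a set of measure at most $\varepsilon$, we have $\Delta_b\le\varepsilon$ on $S_t(T',\delta)$.*

*Proof.* The sets
$$R_N:=\frac1N\big(P_0+P_{1/N}+\dots+P_{(N-1)/N}\big)$$
are compact, so that $R:=\bigcup_NR_N$ is $\sigma$-compact. Lemma 4.1 gives $T'$ with $\|T'-T\|\le r$, $\delta>0$ and $b_*$ such that
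$$\Delta_{b_*}\le\varepsilon^2/4\quad\text{on }S(R,T',4\delta).\tag{4.3}$$

The numbers $\sigma_{R_N}(T')$ are lower Riemann sums of the monotone function $t\mapsto\sigma_t(T')$. They therefore converge to their supremum $\sigma_R(T')$. Choose $N$ so large that
$$\sigma_{R_N}(T')>\sigma_R(T')-2\delta,\qquad \frac1N\Big(1+\frac{2\|T'\|}\delta\Big)\le\frac\varepsilon2.$$
Set $\Sigma_i:=S_{i/N}(T',2\delta)$ for $0\le i<N$. Then
$$\rho_i\in\Sigma_i\ \ (0\le i<N)\quad\Longrightarrow\quad\frac1N\sum_i\rho_i\in S(R,T',4\delta).\tag{4.4}$$

Call $i$ *bad* if for every $b$ there is $\nu\in\Sigma_i$ with $\Delta_b(\nu)>\varepsilon$. We claim that the number $N'$ of bad indices is at most $\varepsilon N/2$.

Fix $\mu_j\in\Sigma_j$ for every $j$, and go through the bad indices $i$ in increasing order. By Lemma 3.1(iii), there is a refinement $b_i$ of $b_*$ such that $\Delta_{b_i}$ vanishes at all the $\mu_j$ and at all the previously chosen $\nu_j$. Since $i$ is bad, there are $\nu_i\in\Sigma_i$ and a set $E_i$, the preimage under $q$ of a finite union of plateaus of $b_i$, with $|\nu_i|(E_i)>\varepsilon$.

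Let $E'_i$ be obtained from $E_i$ by removing the sets $E_j$ with $j>i$ bad. The sets $E'_i$ are disjoint. By construction, $|\nu_i|(E'_i)=|\nu_i|(E_i)$ and $|\mu_i|(E'_i)=0$, whence
$$|\nu_i-\mu_i|(E'_i)>\varepsilon.$$

For bad $i$, let $\rho_i$ be $\mu_i$ or $\nu_i$, independently and with probability $1/2$ each. For the other indices let $\rho_i:=\mu_i$, and set $\rho:=N^{-1}\sum_i\rho_i$. Reversing the choice at a bad index $i$ changes $\rho$ by $\pm(\nu_i-\mu_i)/N$. By the triangle inequality, $\mathbb E\,|\rho|(E'_i)\ge\varepsilon/(2N)$. The sets $E'_i$ all lie in the preimage of a finite union of plateaus of $b_*$. Hence, by (4.3) and (4.4),
$$\frac{N'\varepsilon}{2N}\le\mathbb E\,\Delta_{b_*}(\rho)\le\frac{\varepsilon^2}4,$$
which proves the claim.

By taking a common refinement, we find one $b$ such that $\Delta_b\le\varepsilon$ on $\Sigma_i$ whenever $i$ is not bad. Suppose that $t\in[(i-1)/N,i/N]$, where $1\le i<N$, $i$ is not bad and $\sigma_{i/N}(T')-\sigma_{(i-1)/N}(T')<\delta$. Then $S_t(T',\delta)\subset\Sigma_i$. By the claim, (2.2) and the choice of $N$, the remaining values of $t$ form a set of measure at most $\varepsilon$. ∎

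## 5. Exposed points at almost every level

We shall say that a Banach space $X$ has *property (E)* if, for every chain $(P_t)$ in $X^*$, the following set is dense in $X$:
$$\{x\in X:\text{ for a.e. }t,\ x\text{ attains its maximum on }P_t\text{ at a single point}\}.$$

**Theorem 5.1.** *If $K$ is admissible, then $C(K)$ has property (E).*

*Proof.* Let $x_1\in C(K)$ and $\eta_0\in(0,1)$. We shall find a suitable $x$ with $\|x-x_1\|\le\eta_0$.

*Step 1: The construction.* Each stage $k\ge1$ is assigned a *task*, which is either an index $n\in\mathbb N$ or a function $y\in C(K)$. The assignment is described at the end of this step.

At the beginning of stage $k$ we have $x_k\in C(K)$, $\eta_{k-1}>0$, $e_{k-1}\in\mathcal B$, and a bounded sequence $(y_j^{k-1})_j$ in $C(K)$ converging pointwise to $e_{k-1}$. Initially, $e_0=y_j^0=0$.

If the task is $n$, apply Lemma 4.2 with $q=q_n$. If it is $y$, apply Lemma 2.2. In both cases take
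$$T=x_k+2^{-k}e_{k-1},\qquad r=2^{-k}\eta_{k-1},\qquad\varepsilon=2^{-k}.$$
Call $T_k$ and $\delta_k$ the resulting $T'$ and $\delta$. In the first case, call $b^{(k)}\in\operatorname{Mon}(L_n)$ the resulting $b$. Define $e_k\in\mathcal B$ by
$$T_k=x_k+2^{-k}e_k.$$
Since $\|e_k-e_{k-1}\|\le\eta_{k-1}$, there are $y_j^k\in C(K)$ converging pointwise to $e_k$ with
$$\|y_j^k-y_j^{k-1}\|\le\eta_{k-1}\quad\text{for every }j.\tag{5.1}$$

Set $\eta_k:=\min\{\eta_{k-1}/2,\ \delta_k/10\}$. Apply Lemma 2.3 to the sequence $(x_k+2^{-k}y_j^k)_{j\ge k}$, with $\eta=2^{-k}\eta_k$. The resulting function has the form $x_k+2^{-k}w_k$, where $w_k$ is a convex combination of the $y_j^k$ with $j\ge k$. Set
$$x_{k+1}:=x_k+2^{-k-1}w_k.$$
The midpoint of $T_k$ and $x_k+2^{-k}w_k$ is $x_{k+1}+2^{-k-1}e_k$. Therefore, for $t$ outside a set of measure at most $2^{-k}$,
$$\sigma_t(x_k+2^{-k}w_k)\le\sigma_t(T_k)+2^{-k}\eta_k,\tag{5.2}$$
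$$\sigma_t(x_{k+1}+2^{-k-1}e_k)\ge\sigma_t(T_k)-2^{-k}\eta_k.\tag{5.3}$$
This ends stage $k$.

Let $A_k$ be the countable set of polynomials with rational coefficients in the functions $b^{(i)}\circ q_n$ produced at the stages $i\le k$, and let $A:=\bigcup_kA_k$. We assign the tasks so that every $n\in\mathbb N$ and every $y\in A$ occurs infinitely often. For this, it suffices to reserve in advance disjoint infinite sets of stages: one for the indices $n$ and, for each $k$, one consisting of stages later than $k$ for the elements of $A_k$. Any stage left over receives the task $n=1$.

By (5.1), $\|y_j^k\|\le2\eta_0$, and the same bound holds for $e_k$ and $w_k$. Hence
$$x:=x_1+\sum_{k\ge1}2^{-k-1}w_k\in C(K)$$
satisfies $\|x-x_1\|\le\eta_0$, and $T_k\to x$ uniformly.

By the Borel–Cantelli lemma, almost every $t$ avoids both exceptional sets of stage $k$ for all $k$ from some $k_0=k_0(t)$ on. Fix such a $t$, and let
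$$Q:=\{\nu\in P_t:\nu(x)=\sigma_t(x)\}.$$
This set is nonempty by compactness. We must show that it is a singleton.

*Step 2: $Q\subset S_t(T_k,\delta_k)$ for every $k\ge k_0$.* By (5.3) and the choice of $T_{k+1}$,
$$\sigma_t(T_{k+1})\ge\sigma_t(T_k)-\tfrac32\,2^{-k}\eta_k\qquad(k\ge k_0).$$
The numbers $2^{-k}\eta_k$ decrease at least by a factor $4$ at each stage. Summation therefore gives
$$\sigma_t(x)\ge\sigma_t(T_k)-2\cdot2^{-k}\eta_k\qquad(k\ge k_0).\tag{5.4}$$

Let $\nu\in Q$ and set
$$a_k:=2^k\nu(x-x_k)=\sum_{i\ge k}2^{k-i-1}\nu(w_i).$$
By (5.2) and (5.4), $\nu(x_k+2^{-k}w_k)\le\nu(x)+3\cdot2^{-k}\eta_k$, that is, $\nu(w_k)\le a_k+3\eta_k$. Since $a_{k+1}=2a_k-\nu(w_k)$, it follows that $a_{k+1}\ge a_k-3\eta_k$. Thus
$$a_i\ge a_k-6\eta_k\qquad(i\ge k\ge k_0).\tag{5.5}$$

On the other hand, if $i>k$, then by (5.1) the function $w_i$ is within $2\eta_k$ of a convex combination of the $y_j^k$ with $j\ge i$. As $\nu(y_j^k)\to\nu(e_k)$, we obtain $\limsup_i\nu(w_i)\le\nu(e_k)+2\eta_k$. The same bound holds for the averages $a_i$. Together with (5.5), this gives $a_k\le\nu(e_k)+8\eta_k$. Hence, by (5.4),
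$$\nu(T_k)=\nu(x)+2^{-k}\big(\nu(e_k)-a_k\big)\ge\sigma_t(T_k)-10\cdot2^{-k}\eta_k>\sigma_t(T_k)-\delta_k.$$

*Step 3: $Q$ is a singleton.* Let $\nu,\nu'\in Q$. Every $y\in A$ is the task of infinitely many stages $k\ge k_0$, and at each of them $|\nu(y)-\nu'(y)|\le2^{-k}$ by Step 2. Thus $\nu-\nu'$ vanishes on the closure of $A$, which is a subalgebra of $C(K)$ containing $1$.

For $n\in\mathbb N$, let $k_1<k_2<\cdots$ be the stages with task $n$, and set $b_n:=\sum_i2^{-i}b^{(k_i)}$. Then $b_n\circ q_n$ belongs to the closure of $A$. By Step 2,
$$\Delta_{b_n}(\nu)\le\Delta_{b^{(k_i)}}(\nu)\le2^{-k_i}$$
for all large $i$, and likewise for $\nu'$. Hence $\Delta_{b_n}(\nu-\nu')=0$ for every $n$, and Lemma 3.2 shows that $\nu=\nu'$. ∎

For a constant chain, Theorem 5.1 says that every nonempty weak\* compact convex subset of $M(K)$ has a dense set of exposing functionals in $C(K)$.

## 6. Differentiability at the points of a dense subset

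Recall that $f$ is *Hadamard differentiable* at $z$, with derivative $\ell\in X^*$, if
$$\frac{f(z+\tau_ih_i)-f(z)}{\tau_i}\to\ell(h)$$
whenever $h_i\to h$ and $0<\tau_i\to0$. This follows from Fréchet differentiability, and it implies both Gâteaux differentiability and continuity at $z$.

We first deal with the points above the level $m$.

**Theorem 6.1.** *Let $X$ have property (E) and let $f:X\to\mathbb R$ be quasiconvex. Suppose that $f\le a$ on a neighborhood of $x_0$. Then, for every $x$ in a dense subset of $X$, the function $f$ is Hadamard differentiable at $x_0+sx$ for almost every $s>0$ such that $f(x_0+sx)>a$.*

*Proof.* After a translation and a dilation, $x_0=0$ and $f\le a$ on the closed unit ball. For $\alpha>a$, let $p_\alpha$ be the Minkowski functional of $F_\alpha$. It is $1$-Lipschitz, it is nonincreasing in $\alpha$, and
$$p_\alpha(y)<1\ \Longrightarrow\ f(y)<\alpha\ \Longrightarrow\ p_\alpha(y)\le1.\tag{6.1}$$
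Also, $p_\alpha$ is the support function of the weak\* compact set
$$Q_\alpha:=\{\ell\in X^*:\ell\le1\text{ on }F_\alpha\}.$$

The sets $P_t:=Q_{a+(1-t)/t}$, $0<t<1$, form a chain when completed by $P_0:=\{0\}$ and by the unit ball as $P_1$. By (E), for every $x$ in a dense set there is a null set $\mathcal N\subset(a,\infty)$ such that $x$ has a single maximizer on $Q_\alpha$ for every $\alpha\in(a,\infty)\setminus\mathcal N$. Fix such an $x$.

Set $\varphi(s):=f(sx)$. By quasiconvexity, $I:=\{s>0:\varphi(s)>a\}$ is empty or a half-line, and $\varphi$ is nondecreasing on $I$. Thus $\varphi$ is differentiable a.e. on $I$. If a function is differentiable at the points of a set whose image is null, then its derivative vanishes a.e. on that set [15]. Hence, for a.e. $s\in I$, either $\varphi'(s)=0$, or $\varphi'(s)>0$ and $\varphi(s)\notin\mathcal N$.

Fix such an $s$, and set $z:=sx$, $\alpha:=f(z)$ and $\lambda:=s\varphi'(s)$, so that
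$$f((1+\tau)z)=\alpha+\lambda\tau+o(\tau).\tag{6.2}$$

*Case 1: $\lambda=0$.* Let $0<\theta<1$ and $\|h\|\le\theta$, so that $f(\pm h/\theta)\le a$. For any $y\in X$, the point $y+h$ lies on the segment from $y/(1-\theta)$ to $h/\theta$, and the point $y/(1+\theta)$ lies on the segment from $y+h$ to $-h/\theta$. Hence
$$f(y+h)\le\max\Big\{f\Big(\frac y{1-\theta}\Big),a\Big\},\qquad f\Big(\frac y{1+\theta}\Big)\le\max\{f(y+h),a\}.\tag{6.3}$$
Take $y=z$ and $\theta=\|h\|$ small. Since $\alpha>a$, we get
$$f\big(z/(1+\theta)\big)\le f(z+h)\le f\big(z/(1-\theta)\big).$$
By (6.2), $f$ has Fréchet derivative $0$ at $z$.

*Case 2: $\lambda>0$ and $\alpha\notin\mathcal N$.* Given $\varepsilon>0$, let $\tau_\pm:=(\beta-\alpha)/\lambda\pm\varepsilon|\beta-\alpha|$. If $\beta\ne\alpha$ is close to $\alpha$, then (6.2) gives $f((1+\tau_-)z)<\beta<f((1+\tau_+)z)$. By (6.1), $(1+\tau_-)p_\beta(z)\le1\le(1+\tau_+)p_\beta(z)$. Therefore
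$$p_\beta(z)=1-\frac{\beta-\alpha}\lambda+o(\beta-\alpha)\qquad(\beta\to\alpha),\tag{6.4}$$
and $p_\alpha(z)=1$ by monotonicity. Let $\ell$ be the only element of $Q_\alpha$ with $\ell(z)=1$.

We claim that if $\beta_i\to\alpha$, $z_i\to z$ and $\ell_i$ maximizes $z_i$ on $Q_{\beta_i}$, then $\ell_i\to\ell$ in the weak\* topology. Indeed, let $\ell'$ be a cluster point of $(\ell_i)$. By (6.4), $\ell'(z)=1$. Also, $\ell'\le1$ on $F_\beta$ for every $\beta<\alpha$, hence on $F_\alpha=\bigcup_{\beta<\alpha}F_\beta$. Thus $\ell'\in Q_\alpha$, and so $\ell'=\ell$.

Now let $0<\tau_i\to0$, $h_i\to h$ and $\gamma\in\mathbb R$, and set $\beta_i:=\alpha+\gamma\tau_i$. The difference $p_{\beta_i}(z+\tau_ih_i)-p_{\beta_i}(z)$ lies between $\tau_i\ell_i(h_i)$ and $\tau_i\ell'_i(h_i)$, where $\ell_i$ and $\ell'_i$ are maximizers on $Q_{\beta_i}$ of $z$ and of $z+\tau_ih_i$. By the claim and (6.4),
$$p_{\beta_i}(z+\tau_ih_i)=1+\tau_i\Big(\ell(h)-\frac\gamma\lambda\Big)+o(\tau_i).$$
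By (6.1), for large $i$ we have $f(z+\tau_ih_i)<\alpha+\gamma\tau_i$ if $\gamma>\lambda\ell(h)$, and $f(z+\tau_ih_i)\ge\alpha+\gamma\tau_i$ if $\gamma<\lambda\ell(h)$. Thus $f$ has Hadamard derivative $\lambda\ell$ at $z$. ∎

The level $m$ needs no assumption on the space. It is handled by the familiar porosity of nowhere dense convex sets.

**Lemma 6.2.** *Let $X$ be a Banach space and let $f:X\to\mathbb R$ be quasiconvex and satisfy (R3). If $f\le m$ on a nonempty open set $U$, then $f$ has Fréchet derivative $0$ at some point of $U$.*

*Proof.* Let $C$ be closed, convex and nowhere dense. Every closed ball $B(y,r)$ contains a closed ball of radius $r/8$ whose points are at distance more than $r/8$ from $C$. This is trivial if $C=\emptyset$. Otherwise, choose $y'\notin C$ with $\|y'-y\|<r/8$, a functional $\ell$ of norm $1$ with $\ell\le\ell(y')$ on $C$, and a unit vector $v$ with $\ell(v)>1/2$. The ball $B(y'+rv/2,\,r/8)$ has the stated property.

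Start from a closed ball of radius $r_0$ in $U$ and set $r_n:=8^{-n}r_0$. Apply this observation successively to the closures $C_n$ of the sets $F_{m-r_n^2}$, $n\ge1$. The nested balls have a common point $z\in U$, whose distance to $C_n$ exceeds $r_n$ for every $n$. For large $n$, it follows that $m-r_n^2\le f(z+h)\le m$ when $\|h\|\le r_n$. Hence $f(z)=m$, and $|f(z+h)-f(z)|\le64\|h\|^2$ for small $h$. ∎

**Corollary 6.3.** *Let $X=C(K)$ with $K$ admissible or, more generally, let $X$ have property (E). For a quasiconvex function $f:X\to\mathbb R$, the following are equivalent.*

*(i) $f$ is Hadamard differentiable at the points of a dense subset of $X$.*

*(ii) The points of discontinuity of $f$ form a set of first category.*

*(iii) $F_\alpha$ is nowhere dense for every $\alpha$ such that $F'_\alpha$ has empty interior.*

*Proof.* By Theorem 5.1, it is enough to assume (E). Statements (ii) and (iii) are (R1) and (R2), so that each is equivalent to (R3). If (i) holds, the points of continuity of $f$ form a dense $G_\delta$, which gives (ii).

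Conversely, assume (R3) and let $U$ be a nonempty open set. If $f\le m$ on $U$, use Lemma 6.2. Otherwise, there are $z_0\in U$ and $a$ with $m<a<f(z_0)$. Since $F_a$ has nonempty interior, we may assume, after a translation and a dilation, that $f\le a$ on the closed unit ball.

By the second inequality in (6.3), $f>a$ on the open ball with center $(1+\theta)z_0$ and radius $\theta$. This ball lies in $U$ when $\theta>0$ is small. Choose in it a point $x$ as in Theorem 6.1, with $x_0=0$. For almost every $s$ close to $1$, the point $sx$ lies in $U$ and $f$ is Hadamard differentiable there. ∎

**Corollary 6.4.** *Let $K$ be admissible. Every upper or lower semicontinuous quasiconvex function $f:C(K)\to\mathbb R$ is Hadamard differentiable at the points of a dense subset. Moreover, $C(K)$ is a Gâteaux differentiability space. In particular, this is true of $C(\mathbb A)$.*

*Proof.* A semicontinuous function satisfies (ii) of Corollary 6.3. A continuous convex function on an open convex set coincides, near each point, with a Lipschitz convex function defined on the whole space. ∎

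## 7. Complements

We first show that "dense" in Corollary 6.4 cannot be strengthened to "residual", nor to "outside a Haar null set". Part (i) below is essentially the observation of Čoban and Kenderov [3]. Part (ii) implies that, for every Radon probability measure on $C(\mathbb A)$, some translate of the set $G$ is null.

**Proposition 7.1.** *Let $G$ be the set of points of Gâteaux differentiability of the convex function $x\mapsto\max x$ on $C(\mathbb A)$.*

*(i) $G$ is of first category.*

*(ii) Every $\sigma$-compact subset of $C(\mathbb A)$ has a translate disjoint from $G$.*

*Proof.* If $x\in G$, then $x$ attains its maximum at a single point of $\mathbb A$, since each such point gives a subgradient. That point must lie over $0$, over $1$, or over a jump of $x$.

(i) Let $O_n$ be the set of $x$ for which there is an open interval $J\subset(0,1)$ such that the oscillation of $x$ over $J$ is less than $1/n$, while the supremum of $x$ elsewhere is less than $\max x$. This set is open.

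It is also dense. Given $x$ and $0<\varepsilon<1/(3n)$, choose $J$ over which $x>\max x-\varepsilon$, and add a continuous tent of height $2\varepsilon$ supported in $J$.

If $x\in\bigcap_nO_n$, every maximizer of $x$ lies over a point of $(0,1)$ where $x$ has no jump. Hence $x\notin G$.

(ii) Let $H=\bigcup_jH_j$ with $H_j$ compact. Since $H$ is separable, there is a countable set $Z$ containing $0$, $1$ and all the jumps of all elements of $H$. For $\omega\in\mathbb A$, the set
$$W(\omega,j):=\{x\in C[0,1]:x+y\text{ attains its maximum at }\omega\text{ for some }y\in H_j\}$$
is closed in $C[0,1]$.

It has empty interior. Given $x$ and $\varepsilon>0$, the equicontinuity of $x+H_j$ provides a point $\omega'$, lying over a different real number than $\omega$, such that $(x+y)(\omega')>(x+y)(\omega)-\varepsilon$ for all $y\in H_j$. Add to $x$ a function in $C[0,1]$ of norm $\varepsilon$ which is $0$ at $\omega$ and $\varepsilon$ at $\omega'$. The sum is not in $W(\omega,j)$.

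By Baire's theorem, some $x\in C[0,1]$ avoids all the sets $W(\omega,j)$ with $\omega$ over $Z$. Then $(x+H)\cap G=\emptyset$. ∎

**Example 7.2.** First countability cannot simply be omitted. Let $K$ be the compact line $\{0,1\}^{\omega_1}$, ordered lexicographically. Each point has uncountably many digits $0$ or uncountably many digits $1$, so that no point is a $G_\delta$. The set where a continuous function attains its maximum is a $G_\delta$, and hence is never a singleton. Thus $x\mapsto\max x$ is nowhere Gâteaux differentiable on $C(K)$.

**Example 7.3.** In property (E), "a.e. $t$" cannot be replaced by "every $t$", even in the Euclidean plane. Let $P_t$ be the convex hull of the arc $\{e^{i\theta}:0\le\theta\le\pi t\}$. For $0<t<1$, the positive multiples of $-e^{i\pi t/2}$ attain their maximum on $P_t$ along a chord, and these vectors fill an open quadrant.

**Remark 7.4.** Property (E) passes from $Y$ to $X$ whenever there is a bounded linear operator $Y\to X$ with dense range. Indeed, if the operator is scaled to have norm at most $1$, its adjoint is injective and maps chains to chains. Hence Corollary 6.3 holds on every quotient of $C(K)$ when $K$ is admissible.

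Separable spaces also have (E). By Mazur's theorem, the integral over $t$ of the support functions of a chain is Gâteaux differentiable on a dense set. At a point of that set, almost all the support functions are differentiable in each direction of a countable dense set, hence in every direction. For finer results in the separable case, where null sets are available, see [14] and [17].

We do not know whether the conclusion of Corollary 6.3 holds in every Gâteaux differentiability space.
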